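# A CONDITIONAL LIMIT THEOREM FOR ALL THE BIVARIATE REPRESENTATIONS OF A RANDOM VARIABLE WITH A SMOOTH TAIL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=Ru(T)$, where $R\geq 0$ and $T$ are independent and $u(T)$ has upper endpoint $1$. Limit theorems given $X>x$ are usually derived from hypotheses on $R$, $u$ and $T$. We derive one from the distribution of $X$ alone. If $X$ is normal, gamma, Weibull or lognormal, then in every such representation $R$ is in the Gumbel max-domain of attraction. Moreover, given $X>x$, the variable $T$ is asymptotically independent of the overshoot, and its distribution approaches in total variation its original one tilted by a power of $u$. For tails asymptotic to $\exp(-f(\log x))$, with $f$ analytic and convex in a quantitative sense, we find the sharp condition on the remainder under which these conclusions hold for all representations. For the tail $e^{-x}$, a relative error $O(e^{-\gamma x})$ is enough, and no prescribed bound of the form $e^{-o(x)}$ is.

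## 1. Introduction

This paper asks how much the distribution of a random variable $X$ tells about its representations $X=Ru(T)$, with $R$ and $T$ independent. Barbe and Seifert (2013) showed that conditional limit theorems for polar vectors, in the line of Berman (1983), Fougères and Soulier (2010) and Hashorva (2012), come from a limit theorem for such a representation of a single coordinate. They suppose that $R$ is attracted to the Gumbel distribution, and that $1-u$ and the density of $T$ vary regularly at a maximum of $u$.

These hypotheses concern objects which are not observed and which $X$ does not determine. A normal variable, for instance, has uncountably many representations in which regular variation fails (see section 4). Does a conditional limit theorem hold for all of them?

We prove that it does, for the normal distribution and for a class of smooth tails known up to a small enough remainder. Nothing is required of $u(T)$ except a finite upper endpoint, and the Gumbel condition on $R$ becomes a conclusion. We also prove that our condition on the remainder cannot be weakened. When the relative remainder is at most a power of the tail, the conclusion holds for all representations exactly when the hazard rate of $\log X$, computed from the smooth tail, is at most of the order of its cumulative hazard. Weibull tails are thus a boundary case.

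The closest earlier result that we know is Theorem 4.1 of Hashorva and Pakes (2010): if $u(T)$ has a beta distribution, then $R$ is in the Gumbel domain if and only if $X$ is. It needs no remainder estimate, but it rests on the explicit form of the factor. Dębicki, Farkas and Hashorva (2013) consider an arbitrary bounded factor, in the direction from $R$ to $X$. Bertoin and Yor (2001) built factorizations of the exponential distribution from subordinators, and Patie and Savov (2021) obtained precise tail estimates for a subfamily of these. For regularly varying tails, Jacobsen, Mikosch, Rosiński and Samorodnitsky (2009) showed that the passage from $X$ to $R$ is governed by the zeros of the Mellin transform of the other factor. Our counterexamples use their idea of making $R$ oscillate at the frequency of such a zero.

Throughout, a *representation* of $X$ consists of a nonnegative random variable $R$, an independent random element $T$ of any measurable space, and a real measurable function $u$, such that $X=Ru(T)$ and $\operatorname{ess\,sup}u(T)=1$.

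## 2. Main result

Let $\overline H(x)=P\{R>x\}$. As usual, $\overline H\in\Gamma(\psi)$ means that $\overline H(x+\lambda\psi(x))/\overline H(x)\to e^{-\lambda}$ for every real $\lambda$ as $x\to\infty$. For unbounded $R$, this holds for some $\psi$ exactly when $R$ is in the Gumbel domain.

We compare the tail of $\log X$ with a smooth tail $e^{-f}$, where $f$ and $f'$ are positive on some half-line $[y_0,\infty)$.

**Assumption 1.** *There is a $\delta\in(0,1)$ such that, for every large $y$,*
$$f(y)f''(y)\geq\delta f'(y)^2,$$
*and $f$ extends holomorphically to the disc of center $y$ and radius $\delta f(y)/f'(y)$, with modulus at most $f(y)/\delta$ there.*

By Cauchy's estimates, this holds if $f$ is holomorphic and equivalent to $ce^{pw}$, $p>0$, in a half-strip around the positive axis. It also holds if $f$ is holomorphic and equivalent to $cw^p$, $p>1$, in a sector around that axis. The first case contains $f(y)=-\log P\{X>e^y\}$ for $X$ normal, gamma or Weibull, and the second contains the lognormal case.

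To measure the remainder, we fix a nondecreasing function $\omega$ which tends to infinity and ultimately satisfies $\omega\leq f$.

**Assumption 2.** *For some positive $\gamma$, as $y\to\infty$,*
$$P\{X>e^y\}=e^{-f(y)}\bigl(1+O(e^{-\gamma\omega(y)})\bigr).$$

The critical size of $\omega$ turns out to be
$$\omega_*=f'\log(2+f/f').$$

**Assumption 3.** $\liminf_{y\to\infty}\omega(y)/\omega_*(y)>0$.

When $\omega=f$, assumption 3 amounts to $f'=O(f)$. The four classical distributions above therefore satisfy all three assumptions with $\omega=f$.

Put
$$\beta=\beta(x)=f'(\log x),\qquad \psi(x)=x/\beta(x).$$
Given a representation, define for $\operatorname{Re}z>0$ and $s>0$
$$M(z)=E\bigl(u(T)^z;\,u(T)>0\bigr),\qquad q(s)=-\log M(s),$$
and the tilted distribution of $T$,
$$\pi_s(A)=E\bigl(u(T)^s;\,u(T)>0,\ T\in A\bigr)/M(s).$$
Under $\pi_s$, the variable $B=-\log u(T)$ has mean $q'(s)$ and variance $-q''(s)$. The function $q$ is nonnegative, nondecreasing and concave. Since the upper endpoint of $u(T)$ is $1$,
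$$0\leq sq'(s)\leq q(s)=o(s)\quad\text{as }s\to\infty. \tag{2.1}$$

**Theorem 2.1.** *Under assumptions 1, 2 and 3, every representation of $X$ has the following properties as $x\to\infty$.*

*(i) $\overline H$ belongs to $\Gamma(\psi)$.*

*(ii) Uniformly in $\lambda\geq0$ and in the measurable set $A$,*
$$P\{X>x+\lambda\psi(x),\ T\in A\mid X>x\}=e^{-\lambda}\pi_\beta(A)+o(1).$$

*(iii) Uniformly in real $s$,*
$$M(\beta)e^{\beta s}\,\frac{\overline H(xe^s)}{P\{X>x\}}=\exp\Bigl(-\tfrac12f''(\log x)\bigl(s-q'(\beta)\bigr)^2\Bigr)+o(1).$$

The proof is in section 5. Taking $s=q'(\beta)$ in (iii) gives the tail of $R$,
$$\overline H\bigl(xe^{q'(\beta)}\bigr)\sim e^{q(\beta)-\beta q'(\beta)}P\{X>x\}.$$
The exponent on the right is the relative entropy of $\pi_\beta$ with respect to the distribution of $T$. Taking $s=0$ shows that the Breiman-type formula $P\{X>x\}\sim M(\beta)\overline H(x)$ holds if and only if $q'(\beta)^2f''(\log x)\to0$.

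## 3. Converse results

Our first converse shows that assumption 3 is necessary.

**Theorem 3.1.** *Suppose that assumption 1 holds and assumption 3 fails. Then there is a representation, with $T$ uniform on $(0,1)$ and $u$ positive and nonincreasing, such that $X=Ru(T)$ satisfies assumption 2, while $R$ is not in the Gumbel domain and assertion (ii) of Theorem 2.1 is false.*

Together, the two theorems give the following in three typical cases.

- For the tail $\exp(-x^p)$, a relative error $O(\exp(-\gamma x^p))$ suffices, and no prescribed bound $\exp(-o(x^p))$ does.
- For the lognormal tail, $\omega_*(y)\sim y\log y$. A relative error $O(x^{-\gamma\log\log x})$ suffices, while an error smaller than every negative power of $x$ does not.
- For the Gompertz tail $\exp(-e^x)$, assumption 1 holds and $f'/f\to\infty$. A relative error $O(\exp(-\gamma e^x))$ does not suffice when $\gamma$ is small. We do not decide what happens when $X$ has exactly this tail.

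Theorem 2.1 imposes nothing on $u(T)$, but not every $u(T)$ is a factor of a variable with a smooth tail. For $\omega=f$ we can say which ones are.

**Theorem 3.2.** *Suppose that assumption 1 holds and $f'=O(f)$, and take $\omega=f$. Let $u(T)$ have upper endpoint $1$. There exists an independent $R\geq0$ such that $Ru(T)$ satisfies assumption 2 if and only if, for some $\theta\in(0,1]$,*
$$M(z)\neq0\quad\text{whenever }|\arg z|<\theta\text{ and }|z|>1/\theta. \tag{3.1}$$

Condition (3.1) does not involve $f$. Both theorems are proved in section 6.

## 4. Conditional limit theorems

We now specialize Theorem 2.1.

**Example 1.** Let $T$ be real with a density. Suppose that $u(t_0)=1$ and $\sup_{t>t_0+\epsilon}u(t)<1$ for all $\epsilon>0$. Suppose also that $1-u(t_0+\cdot)$ and the density of $T-t_0$ vary regularly at $0+$, with indices $\kappa>0$ and $\tau>-1$. Choose $\phi(x)\to0+$ with $1-u(t_0+\phi(x))\sim\psi(x)/x$.

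**Corollary 4.1.** *In this setting, under assumptions 1, 2 and 3, the distribution of $\bigl((R-x)/\psi(x),(T-t_0)/\phi(x)\bigr)$ given $X>x$ and $T>t_0$ converges weakly to the one with density proportional to $t^\tau e^{-r}$ on $\{t>0,\ r>t^\kappa\}$.*

**Proof.** Theorem 2.1 of Barbe and Seifert (2013) gives this conclusion under the above conditions on $u$ and $T$, provided $\overline H\in\Gamma(\psi)$. Our Theorem 2.1(i) supplies that hypothesis. ∎

**Example 2.** Let $Y=Rv(T)$, with $v$ any measurable function. Under the random norming by $X$, in the spirit of Heffernan and Resnick (2007), only product limits occur.

**Corollary 4.2.** *Under assumptions 1, 2 and 3, let $m(x)$ be real and $\phi(x)$ positive. The distribution of*
$$\Bigl(\frac{X-x}{\psi(x)},\frac{Y/X-m(x)}{\phi(x)}\Bigr)$$
*given $X>x$ converges weakly if and only if that of $(v/u-m(x))/\phi(x)$ under $\pi_{\beta(x)}$ does. The first limit is then the product of the standard exponential distribution and the second limit.*

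**Proof.** On $\{X>0\}$, the ratio $Y/X=(v/u)(T)$ is a function of $T$. Apply Theorem 2.1(ii). ∎

**Example 3.** Let $X$ be standard normal and let the $V_j$ be independent and uniform on $(0,1)$. The Weierstrass product for the gamma function shows that $|X|$ is distributed as a constant multiple of $\prod_{j\text{ odd}}(eV_j)^{1/j}$. Hence each set $J$ of positive odd integers with $\sum_{j\in J}1/j<\infty$ yields a representation in which $u(T)$ is a random sign times $\prod_{j\in J}V_j^{1/j}$.

If $J$ is infinite, $P\{u(T)>1-s\}$ vanishes faster than any power of $s$, so example 1 does not apply. The next result gives a Gaussian limit from a merely logarithmic estimate of this probability. It applies with $\alpha=1$ when $J$ is the set of odd squares, for which $M(s)=1/(2\cosh(\pi\sqrt s/2))$.

**Corollary 4.3.** *Let assumptions 1, 2 and 3 hold with $\omega=f$. Suppose that $-\log P\{u(T)>1-s\}$ varies regularly at $0+$ with index $-\alpha<0$. Put $\Sigma=\sqrt{\alpha q(\beta)}/(1+\alpha)$. Given $X>x$,*
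$$\Bigl(\frac{X-x}{\psi(x)},\ \frac{R-xe^{q'(\beta)}}{\Sigma\psi(x)},\ \frac{e^{-q'(\beta)}-u(T)}{\Sigma/\beta}\Bigr)$$
*converges in distribution to $(\mathcal E,\mathcal Z,\mathcal Z)$, where $\mathcal E$ is standard exponential and $\mathcal Z$ is an independent standard normal variable.*

**Proof.** The function $-\log P\{B\leq s\}$ varies regularly with index $-\alpha$. By de Bruijn's Tauberian theorem (Bingham, Goldie and Teugels, 1989, Theorem 4.12.9), this is equivalent to $q$ varying regularly at infinity with index $\alpha/(1+\alpha)$.

By Theorem 3.2, $\Phi(\zeta)=-\log M(\beta(1+\zeta))$ is holomorphic, with nonnegative real part, on a fixed disc around $0$. The functions $\Phi/q(\beta)$ thus form a normal family. They converge to $(1+\zeta)^{\alpha/(1+\alpha)}$ for real $\zeta$, hence locally uniformly. Consequently $\Phi''(0)\sim-\Sigma^2$ and $\Phi'''=O(\Sigma^2)$ near $0$, while $\Sigma\to\infty$.

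Under $\pi_\beta$, the characteristic function of $\beta(B-q'(\beta))/\Sigma$ at $t$ is $\exp(-\Phi(\zeta)+\Phi(0)+\Phi'(0)\zeta)$ with $\zeta=-it/\Sigma$. It tends to $e^{-t^2/2}$. Theorem 2.1(ii) gives the joint convergence with the overshoot. We conclude from $u(T)=e^{-B}$ and $R=Xe^B$, since $q'(\beta)$, $\Sigma/\beta$ and $1/\Sigma$ all tend to $0$. ∎

## 5. Proof of Theorem 2.1

We first describe the idea. Weighting the probability by $X^\beta$ on $\{X>0\}$ keeps $R$ and $T$ independent and gives $T$ the distribution $\pi_\beta$. It also makes $\log X$ nearly normal, as in Balkema, Klüppelberg and Resnick (1993). If $B$ carries a negligible part of the variance and $\log R$ obeys a local limit theorem, then conditioning on $\log X=\log R-B$ hardly affects $T$. This is the familiar mechanism behind conditional limits in exponential families (Diaconis and Freedman, 1988).

Both facts have to be extracted from $X$. As in the arithmetic of distributions (Linnik and Ostrovskii, 1977), $M$ cannot vanish where the Mellin transform of $X$ does not, and this bounds the variance of $B$. At higher frequencies $M$ may vanish, but the transform of $X$ is very small. There we divide by $M$ on average over small circles, a device from the theory of convolution equations (Hörmander, 1983, chapter 16). The cost of this division is $o(\omega_*)$.

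**Notation.** Only assumption 1 is in force until step 1. The letters $c,C$ denote positive constants independent of $y=\log x$, and $y$ is large. Set
$$N=f(y),\quad \beta=f'(y),\quad \ell=N/\beta,\quad\sigma=f''(y)^{-1/2},\quad h(w)=\frac{f(y+\ell w)}{N}-1-w.$$
We abbreviate $q=q(\beta)$ and $b=q'(\beta)$.

After increasing $y_0$, the function $f$ is convex and $f'/f^\delta$ is nondecreasing. Hence $N\to\infty$ and
$$\beta\geq cN^\delta. \tag{5.1}$$
Convexity gives $\ell\leq y+C$, so $y-\delta\ell\to\infty$.

The functions $h$ are holomorphic and uniformly bounded on $|w|<\delta$. They satisfy $h(0)=h'(0)=0$, and
$$a=h''(0)=N/(\beta\sigma)^2$$
lies in $[\delta,C]$. Fix $w_0<\delta/4$ such that, for $|w|\leq2w_0$,
$$|h''(w)-a|\leq a/2,\qquad|h'(w)|\leq1/10,\qquad|w+h(w)|\leq1/10.$$
Thus, within distance $2w_0\ell$ of $y$, the functions $f$ and $f'$ differ from their values at $y$ by at most a tenth, and $f''$ by at most a half.

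Extend $f$ to the left of $y_0$ by its tangent. Then $h$ is convex on the real line, and
$$h(w)\geq\tfrac a4|w|\min(|w|,w_0). \tag{5.2}$$

Write $\widehat F(z)=\int e^{zt}F(t)\,dt$. For bounded $F$ with $0\leq F\leq Ce^{-f}$, this is holomorphic on $\operatorname{Re}z>0$. We always set $z=\beta(1+\zeta)$ and $\zeta=\xi+i\tau$, and we define
$$G_F(\zeta)=\frac{e^{N-zy}}{\sqrt{2\pi}\,\sigma}\widehat F(z)=\sqrt{\frac{aN}{2\pi}}\int e^{N(\zeta w-h(w))}(Fe^f)(y+\ell w)\,dw. \tag{5.3}$$
Let $F_0(t)=e^{-f(\max(t,y_0))}$ and $G_0=G_{F_0}$.

**Lemma 5.1.** *There is a $\rho\in(0,1/2)$ for which the following hold.*

*(a) Uniformly in $|\zeta|\leq\rho$,*
$$G_0(\zeta)=\exp\Bigl(\frac{N\zeta^2}{2a}+O(N|\zeta|^3+|\zeta|)+o(1)\Bigr).$$

*(b) For $|\xi|\leq\rho$ and all $\tau$,*
$$|G_0(\zeta)|\leq C\sqrt N\exp\bigl(CN\xi^2-cN\min(\tau^2,1)\bigr).$$

*(c) If $F$ is as above and $|F-F_0|\leq\epsilon e^{-f}$ on $[y-w_0\ell,y+w_0\ell]$, then for $|\xi|\leq\rho$ and all $\tau$,*
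$$|G_F(\zeta)-G_0(\zeta)|\leq C\epsilon e^{CN\xi^2}+Ce^{-cN}.$$

*(d) For each fixed $\eta\in(0,1]$, with $c$ depending on $\eta$,*
$$\frac1{2\pi i}\int_{\beta(1-i\eta)}^{\beta(1+i\eta)}z\widehat F_0(z)e^{-zy}\,dz=\beta e^{-N}\bigl(1+O(e^{-cN})\bigr).$$

**Proof.** Take $\rho\leq\delta w_0/8$ and put $c_0=\delta w_0^2/8$. By (5.2), if $|\xi|\leq\rho$, the range $|w|>w_0$ contributes $O(e^{-c_0N})$ to (5.3). On $|w|\leq w_0$ we have $h(w)\geq aw^2/4$, and (c) follows from a Gaussian integral.

For (a), the map $w\mapsto w-(h'(w)-\zeta)/a$ is a contraction of the disc $|w|\leq2|\zeta|/a$. Its fixed point satisfies $h'(w_\zeta)=\zeta$ and $w_\zeta=\zeta/a+O(|\zeta|^2)$. Replace $[-w_0,w_0]$ by the polygonal path through $-w_0$, $w_\zeta-w_0$, $w_\zeta+w_0$, $w_0$. On the two short pieces,
$$\operatorname{Re}(\zeta w-h(w))\leq-aw_0^2/4+C\rho\leq-c_0$$
if $\rho$ is small. On the long piece, with $w=w_\zeta+v$,
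$$\zeta w-h(w)=\zeta w_\zeta-h(w_\zeta)-v^2\int_0^1(1-s)h''(w_\zeta+sv)\,ds.$$
The last integral has real part at least $a/4$ and equals $h''(w_\zeta)/2+O(|v|)$. Rescaling $v$ by $\sqrt N$, we see that this piece contributes
$$\bigl(a/h''(w_\zeta)\bigr)^{1/2}e^{N(\zeta w_\zeta-h(w_\zeta))}(1+o(1))$$
uniformly. Finally $\zeta w_\zeta-h(w_\zeta)=\zeta^2/(2a)+O(|\zeta|^3)$. This has modulus at most $c_0/2$ for small $\rho$, so the other contributions are negligible.

For (b), we may take $\tau\geq0$. If $w=v+is$ with $|v|\leq w_0$ and $0\leq s\leq w_0$, then $\operatorname{Re}h(w)\geq av^2/4-C_1s^2$, because $h'(v)$ is real. Replace $[-w_0,w_0]$ by the other three sides of the rectangle above it of height $\min(w_0,1/(2C_1))\min(\tau,1)$. On this path,
$$\operatorname{Re}(\zeta w-h(w))\leq\xi v-av^2/4-\tau s/2. \tag{5.4}$$
This is at most $-c_0$ on the vertical sides and at most $\xi^2/a-c\min(\tau^2,1)$ on the top side, which proves (b).

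For (d), note that $z\widehat F_0(z)$ is the transform of $f'e^{-f}$ restricted to $[y_0,\infty)$. By Fubini's theorem, the left side of (d) is $\beta e^{-N}$ times
$$\int_{(y_0-y)/\ell}^\infty(1+h'(w))e^{-Nh(w)}\frac{\sin(\eta Nw)}{\pi w}\,dw.$$
The range $|w|>w_0$ contributes $O(e^{-cN})$ by (5.2), since $h'e^{-Nh}$ is an exact derivative of constant sign on each side of $0$. Replace $[-w_0,w_0]$ by the complex conjugate of the path used in (b) for $\zeta=i\eta$. Split the sine into two exponentials, and move the term containing $e^{i\eta Nw}$ to the upper path. The pole at $0$ contributes $1$, and the two remaining integrals are $O(e^{-cN})$ by (5.4). ∎

**Lemma 5.2.** *Let $m$ be holomorphic on $\operatorname{Re}\zeta>-1$, with $|m|\leq1$ and $m(0)=e^{-q}>0$.*

*(a) If $m$ has no zero in $|\zeta|<r$, where $r\leq1$, then $\Phi=-\log m$ satisfies $|\Phi^{(j)}(0)|\leq2j!\,q/r^j$ for $j\geq1$.*

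*(b) If $|\tau|\leq L$ and $0<s\leq1/2$, the mean of $-\log|m|$ on the circle $|\zeta-i\tau|=s$ is at most $C_L\,q\log(1/s)$, where $C_L$ depends only on $L$.*

**Proof.** Part (a) is Carathéodory's coefficient inequality for functions with nonnegative real part.

For (b), the function $-\log|m|$ is nonnegative and superharmonic. Map the half-plane onto the unit disc by $\zeta\mapsto\zeta/(2+\zeta)$ and use the mean value inequality at $0$. This shows that the integral of $-\log|m|$ over $|\zeta-i\tau|\leq1/2$ is at most $C_Lq$.

Let $A(s)$ be the mean on the circle of radius $s<1$. By Jensen's formula, $A$ is nonincreasing in $s$ and concave in $\log s$. The first property gives $A(1/2)\leq C_Lq$. The second, together with $A\geq0$, gives $A(s)/\log(1/s)\leq A(1/2)/\log2$ for $s\leq1/2$. ∎

From now on, $m(\zeta)=M(\beta(1+\zeta))$ and $\Phi=-\log m$. Thus $\Phi(0)=q$, $\Phi'(0)=\beta b$ and $\Phi''(0)=\beta^2q''(\beta)$.

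*Step 1. Low frequencies.* Let assumptions 1, 2 and 3 hold. Put $F(t)=P\{X>e^t\}$ and $F_R(t)=\overline H(e^t)$. Then $F(t)=E(F_R(t+B);\,u(T)>0)$. By Tonelli's theorem, $\widehat F_R$ is finite on the positive axis. It is therefore holomorphic on $\operatorname{Re}z>0$, where
$$\widehat F=M\widehat F_R. \tag{5.5}$$

Let $W=\omega_*(y)=\beta\log(2+\ell)$. Assumption 3 and $\omega\leq f$ give $\beta\log2\leq W\leq CN$. In particular $\ell\geq c$. By (5.1), $\log N=o(W)$. Since $\omega\geq cW$ within distance $w_0\ell$ of $y$, Lemma 5.1(c) yields
$$|G_F(\zeta)-G_0(\zeta)|\leq Ce^{CN\xi^2-cW},\qquad|\xi|\leq\rho. \tag{5.6}$$

Set $r=\kappa\sqrt{W/N}$, where the constant $\kappa$ is small enough that $2r\leq\rho$. On $|\zeta|\leq2r$, Lemma 5.1(a) gives $|G_0|\geq ce^{-C\kappa^2W}$. For small $\kappa$, (5.6) then shows that $G_F/G_0\to1$ uniformly on this disc. By (5.5), $m$ has no zero there.

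Since $q=o(\beta)=o(W)$, Lemma 5.2(a) gives
$$|\Phi(\zeta)-q-\beta b\zeta|\leq q|\zeta|^2/r^2=o(N)|\zeta|^2,\qquad|\zeta|\leq r. \tag{5.7}$$
In particular,
$$\operatorname{Var}_{\pi_\beta}B=o(N/\beta^2)=o(\sigma^2). \tag{5.8}$$

Define
$$K(\zeta)=e^{-q-\beta b\zeta}\,G_F(\zeta)/m(\zeta).$$
By (5.5), $K$ is holomorphic on all of $\operatorname{Re}\zeta>-1$. Lemma 5.1(a) and (5.7) show that, for $|\tau|\leq r$,
$$K(i\tau)=\exp\Bigl(-\frac{N\tau^2}{2a}\bigl(1+O(|\tau|)+o(1)\bigr)+O(|\tau|)+o(1)\Bigr). \tag{5.9}$$
For small $\kappa$, its modulus is at most $Ce^{-N\tau^2/(4a)}$.

*Step 2. Higher frequencies.* Fix $L\geq1$ and let $r\leq|\tau|\leq L$. Consider the circle of center $i\tau$ and radius $s=\kappa'r$, where $\kappa'\leq1/2$ is another small constant. On it, $|\operatorname{Re}\zeta|\leq\kappa'r$ and $|\operatorname{Im}\zeta|\geq r/2$. Lemma 5.1(b) and (5.6) therefore give $|G_F|\leq e^{-cW}$ on this circle.

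We also have $|e^{-q-\beta b\zeta}|\leq1$ by (2.1), and $\log(1/s)\leq C\log(2+\ell)$ because $N/W\leq\ell/\log2$. As $\log|K|$ is subharmonic, Lemma 5.2(b) implies
$$\log|K(i\tau)|\leq-cW+C\,C_L\,q\log(2+\ell)=-cW+o(W),$$
uniformly in $r\leq|\tau|\leq L$. We have $r\sqrt N\to\infty$ and $\log N=o(W)$. Applying dominated convergence to (5.9), we obtain
$$\sqrt N\int_{-L}^L\bigl|K(i\tau)-e^{-N\tau^2/(2a)}\bigr|\,d\tau\to0. \tag{5.10}$$

*Step 3. Inversion.* We use the Fejér kernel as in the proof of the Wiener–Ikehara theorem (see Korevaar, 2004). Let
$$\Lambda(v)=M(\beta)e^{N+\beta(b+v)}F_R(y+b+v),\qquad\Lambda_0(v)=e^{-v^2/(2\sigma^2)}.$$
The integrals of these functions against $e^{i\beta\tau v}$ are $\sqrt{2\pi}\sigma K(i\tau)$ and $\sqrt{2\pi}\sigma e^{-N\tau^2/(2a)}$.

Let $\chi_L$ be the probability density with characteristic function $(1-|\tau|/L)_+$. Since $\beta\sigma=\sqrt{N/a}\to\infty$, (5.10) gives, uniformly in $v$,
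$$\int\Lambda(v+s/\beta)\chi_L(s)\,ds=\int\Lambda_0(v+s/\beta)\chi_L(s)\,ds+o(1)=\Lambda_0(v)+o(1).$$

Given $\epsilon\in(0,1/10)$, choose $L$ so that $\chi_L$ puts mass at least $1-\epsilon$ on $[-\epsilon,\epsilon]$. The function $e^{-\beta v}\Lambda(v)$ is nonincreasing. Evaluating the last display at $v-\epsilon/\beta$ thus gives
$$(1-\epsilon)e^{-2\epsilon}\Lambda(v)\leq\Lambda_0(v)+o(1),$$
so that $\Lambda\leq2$ ultimately. Evaluating it at $v+\epsilon/\beta$ then gives $\Lambda_0(v)\leq e^{2\epsilon}\Lambda(v)+2\epsilon+o(1)$. Since $\epsilon$ is arbitrary,
$$\sup_v|\Lambda(v)-\Lambda_0(v)|\to0. \tag{5.11}$$

*Step 4. Conclusion.* As $F(y)\sim e^{-N}$, (5.11) is assertion (iii).

It also implies that $F_R(y+b+\lambda/\beta)/F_R(y+b)\to e^{-\lambda}$, locally uniformly in $\lambda$. The map $y\mapsto y+b$ is continuous and $b\to0$, so every large number is of the form $y+b$. Moreover $f'(y+b)/\beta=1+h'(b/\ell)\to1$. This proves (i).

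Finally, put $\lambda'=\beta\log(1+\lambda/\beta)$. By independence,
$$P\{X>x+\lambda\psi(x),\ T\in A\}=e^{-N-\lambda'}\int_A\Lambda(B-b+\lambda'/\beta)\,d\pi_\beta. \tag{5.12}$$
By (5.8) and (5.11), the integrand tends to $1$ in $L^1(\pi_\beta)$, uniformly for bounded $\lambda$. This proves (ii) on any interval $[0,\lambda_0]$. For $\lambda>\lambda_0$, both the probability in (ii) and $e^{-\lambda}\pi_\beta(A)$ are at most $e^{-\lambda_0}+o(1)$. Letting $\lambda_0\to\infty$ completes the proof. ∎

## 6. Proofs of Theorems 3.1 and 3.2

We keep the notation of section 5. Both proofs need a way to construct $R$ from $u(T)$.

**Proposition 6.1.** *Under assumption 1, for each $\theta\in(0,1]$ there is an $\epsilon_0>0$ with the following property. Suppose that (3.1) holds and $q\leq\epsilon_0N$ for all large $y$. Then $D=1+q''(\beta)f''(y)$ ultimately lies in $[1/2,1]$, and the relation*
$$g(y+b)=N+\beta b-q$$
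*defines a function $g$ near infinity, with $g'(y+b)=\beta$ and $g''(y+b)=1/(D\sigma^2)$. Moreover, there is a continuous real function $p$ such that*
$$p(y+b)\sim\beta D^{-1/2}e^{-g(y+b)} \tag{6.1}$$
*and*
$$E\bigl(p(y+B);\,u(T)>0\bigr)=\beta e^{-N}\bigl(1+O(e^{-cN})\bigr). \tag{6.2}$$

**Proof.** We choose three small constants in turn: $\eta\leq\min(\rho,\theta/8)$, then $\epsilon_1\leq w_0$, then $\epsilon_0\leq\epsilon_1/2$.

By Lemma 5.2(a), $\Phi$ and its first three derivatives are bounded by $C\epsilon_0N$ on $|\zeta|\leq\theta/4$, with $C$ depending only on $\theta$. Hence $0\leq1-D\leq C\epsilon_0\leq1/2$. The derivatives in $y$ of $y+b$ and $N+\beta b-q$ are $D$ and $\beta D$. This proves the statements on $g$. Note also that $b\leq\epsilon_0\ell$ by (2.1).

Define the real quantities
$$J(y,t)=\frac1{2\pi i}\int_{\beta(1-i\eta)}^{\beta(1+i\eta)}\frac{z\widehat F_0(z)}{M(z)}e^{-zt}\,dz,\qquad p(y+b)=J(y,y+b).$$
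When $t=y+s$, the integrand equals
$$\sqrt{2\pi}\,\beta\sigma e^{-N}(1+\zeta)G_0(\zeta)e^{\Phi(\zeta)-\beta(1+\zeta)s}. \tag{6.3}$$
For $s=b$ and $\zeta=i\tau$, Lemma 5.1(a) turns this into
$$\sqrt{2\pi}\,\beta\sigma e^{-g(y+b)}\exp\bigl(-D\beta^2\sigma^2\tau^2/2+O(N|\tau|^3+|\tau|)+o(1)\bigr).$$
Choose $\eta$ so that the cubic term is at most half the quadratic one for $|\tau|\leq\eta$. This choice does not depend on $\epsilon_0\leq1$. Dominated convergence then gives (6.1).

We claim that, uniformly in $s\geq0$,
$$p(y+s)=J(y,y+s)+O(\beta e^{-N-cN}). \tag{6.4}$$

First let $s\leq\epsilon_1\ell$. Since $D\geq1/2$, we have $p(y+s)=J(y',y+s)$ for some $y'$ with $|y'-y|\leq2\epsilon_1\ell$. By Cauchy's theorem, $J(y',y+s)-J(y,y+s)$ consists of integrals over the two segments joining $\beta(1\pm i\eta)$ to $f'(y')(1\pm i\eta)$. These have length $O(\beta)$, and on them $|\xi|\leq C\epsilon_1$ and $|\tau|\geq\eta/2$. By Lemma 5.1(b), the modulus of (6.3) there is at most
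$$CNe^{-N}\exp\bigl(N(C\epsilon_1^2+C\epsilon_0-c\eta^2)\bigr).$$
This gives (6.4) when $\epsilon_1$ and $\epsilon_0$ are small.

Now let $s>\epsilon_1\ell$. On the segment defining $J(y,y+s)$, the modulus of (6.3) is at most $CNe^{-N+(C\epsilon_0-\epsilon_1)N}$. On the other hand, $p\leq2g'e^{-g}$ ultimately, and $g'e^{-g}$ is ultimately decreasing because $g''/g'^2\to0$. At $y+\epsilon_1\ell$ we have $g'\leq2\beta$ and, by convexity, $g\geq N-q+\epsilon_1N$. For small $\epsilon_0$, both $p(y+s)$ and $J(y,y+s)$ are therefore $O(\beta e^{-N-cN})$. This proves (6.4).

Substitute $B$ for $s$ in (6.4) and take expectations on $\{u(T)>0\}$. The factor $M(z)$ cancels, and Lemma 5.1(d) gives (6.2). ∎

Choose $t_0$ so large that $p$ is positive on $[t_0,\infty)$ and has integral at most $1/2$ there. Let $\log R$ have density $p$ on $[t_0,\infty)$, and put the remaining mass at $R=0$. Integrating (6.2), we obtain
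$$P\{Ru(T)>e^y\}=e^{-N}\bigl(1+O(e^{-cN})\bigr). \tag{6.5}$$

**Proof of Theorem 3.2.** Since $f'=O(f)$, (2.1) gives $q=o(N)$. If (3.1) holds, Proposition 6.1 applies, and (6.5) is assumption 2.

Conversely, under assumption 2 with $\omega=f$, Lemma 5.1(c) applies with $\epsilon=Ce^{-cN}$. By Lemma 5.1(a), $G_F$ then has no zero in a fixed disc $|\zeta|\leq r_0$. By (5.5), $M$ has no zero in $|z-\beta|\leq r_0\beta$, for every large $\beta$. These discs cover a region of the form (3.1). ∎

**Proof of Theorem 3.1.** We give $M$ zeros of high order along a ray, and add to the density of $\log R$ oscillations which these zeros almost erase from $X$.

By (5.1), $\log^2f=o(\omega_*)$. Replacing $\omega$ by $\max(\omega,\log^2f)$, we may therefore assume that $\omega\geq\log^2f$.

*Step 1. The angular part.* We choose a sequence $y_k\to\infty$, and a subscript $k$ on $N,\beta,\ell,\sigma,b$ indicates the value at $y_k$.

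- If $\liminf\ell=0$, take $y_k$ such that $\ell_k=\min_{[y_0,y_k]}\ell\to0$.
- Otherwise, take $y_k$ such that $\omega/\omega_*\to0$ along $y_k+w_0\ell_k$. This is possible because assumption 3 fails and $y+w_0\ell$ is continuous in $y$.

Put $\omega_k=\omega(y_k+w_0\ell_k)$. In both cases,
$$\log^2N_k\leq\omega_k\leq2N_k,\qquad\omega_k=o\bigl(\beta_k\log(2+\ell_k)\bigr).$$

Fix a small $\epsilon\leq\min(1/6,w_0/36)$ and let $n_k=\lceil\epsilon\omega_k/\log(2+\ell_k)\rceil$. Then $n_k\to\infty$ and $n_k=o(\beta_k)$. For large $k$ we have $n_k\leq3\epsilon N_k$, and also $N_k/n_k\geq\max(2,\ell_k)\geq\sqrt{2+\ell_k}$. Hence
$$n_k\log(N_k/n_k)\geq\epsilon\omega_k/2. \tag{6.6}$$
Passing to a subsequence, we arrange that these bounds hold for all $k$, that the intervals $I_k=[y_k-w_0\ell_k,y_k+w_0\ell_k]$ are disjoint and in increasing order, and that
$$n_{k+1}\geq2n_k,\qquad n_{k+1}/\beta_{k+1}\leq n_k/(2\beta_k),\qquad\omega_{k+1}\geq\omega_k+1.$$

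Let the $S_k$ be independent and binomial, with $n_k$ trials and success probability $e/(1+e)$. The variable $B=\sum_kS_k/\beta_k$ is bounded and has essential infimum $0$. Take $T$ uniform and $u$ nonincreasing, with $u(T)$ distributed as $e^{-B}$. Then
$$M(z)=\prod_k\Bigl(\frac{1+e^{1-z/\beta_k}}{1+e}\Bigr)^{n_k}.$$
The product converges absolutely, and its zeros are the points $\beta_k(1+j\pi i)$ with $j$ odd. So (3.1) holds with $\theta=1$.

Moreover $q(s)\leq2\sum_kn_k\min(1,s/\beta_k)$. For $y_k\leq y<y_{k+1}$, this gives
$$q\leq4n_k+4\beta n_{k+1}/\beta_{k+1}.$$
For large $k$ we have $n_{k+1}/\beta_{k+1}\leq3\epsilon\ell$. In the first case above, this follows from $\ell_{k+1}\leq\ell$. In the second, the left side tends to $0$ while $\ell$ stays away from $0$. Thus $q\leq24\epsilon N$ ultimately, and Proposition 6.1 applies if $\epsilon$ is small. At $y_k$ we have the better bound
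$$\beta_kb_k\leq q(\beta_k)\leq6n_k. \tag{6.7}$$

*Step 2. The radial part.* We now work at $y=y_k$, with $k$ large, and drop most subscripts. With $p$ from Proposition 6.1, set $t_k=y+b$ and
$$\varphi(v)=e^{-8v^2/\sigma^2}\mathbf 1\{|v|\leq w_0\ell/2\},\qquad\nu_k(t_k+v)=\tfrac14p(t_k)e^{-\beta v}\varphi(v)\cos(\pi\beta v).$$
Since $b\leq18\epsilon\ell$, the function $\nu_k$ is supported in $I_k$.

For $|v|\leq w_0\ell/2$, the point $t_k+v$ is the image under $y\mapsto y+b$ of a point of $I_k$. Hence $g'\geq0.9\beta$ and $g''\leq3/\sigma^2$ at $t_k+v$. By (6.1),
$$p(t_k+v)\geq\tfrac12p(t_k)e^{-\beta v-3v^2/(2\sigma^2)}\geq2|\nu_k(t_k+v)|.$$
For $k_0$ large, $p_1=p+\sum_{k\geq k_0}\nu_k$ therefore lies between $p/2$ and $3p/2$. Let $\log R$ have density $p_1$ on $[t_0,\infty)$, with the remaining mass at $R=0$.

*Step 3. The remainder.* In this step the constants depend only on $f$. We have
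$$E\,\nu_k(t_k+v+S_k/\beta)=\tfrac14p(t_k)(1+e)^{-n}e^{-\beta v}\cos(\pi\beta v)\,\Delta(v), \tag{6.8}$$
where
$$\Delta(v)=\sum_{j=0}^n(-1)^j\binom nj\varphi(v+j/\beta).$$
This vanishes unless $t_k+v\in I_k$, since $n/\beta\leq3\epsilon\ell$.

By Fourier inversion, the $n$th derivative of $e^{-v^2/2}$ is bounded by $n^{n/2}$. Treating the truncation in $\varphi$ separately, we get, for small $\epsilon$,
$$|\Delta(v)|\leq(16an/N)^{n/2}+2^ne^{-2aw_0^2N}\leq2(n/N)^{n/4}.$$
From $(v+j/\beta)^2\geq v^2/2-n^2/\beta^2$ we also get $|\Delta(v)|\leq e^{Cn-4v^2/\sigma^2}$. The geometric mean of the two bounds gives
$$|\Delta(v)|\leq e^{Cn}(n/N)^{n/8}e^{-2v^2/\sigma^2}.$$

By (6.1) and (6.7), $p(t_k)\leq2\beta e^{-N-\beta b+6n}$ and $b^2/\sigma^2\leq Cn$. For $t=t_k+v$ in $I_k$, Taylor's formula gives
$$f'(t)e^{-f(t)}\geq\tfrac12\beta e^{-N-\beta(b+v)-2v^2/\sigma^2-Cn}.$$
So the modulus of (6.8) is at most $e^{Cn}(n/N)^{n/8}f'(t)e^{-f(t)}$. For small $\epsilon$ we have $e^{Cn}\leq(N/n)^{n/16}$, and (6.6) yields
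$$|E\,\nu_k(t+S_k/\beta_k)|\leq e^{-\epsilon\omega_k/32}f'(t)e^{-f(t)}\mathbf 1\{t\in I_k\}.$$

The variable $B-S_k/\beta_k$ is nonnegative and independent of $S_k$. Therefore $\nu_k$ changes $P\{X>e^t\}$ by at most $e^{-\epsilon\omega_k/32}e^{-f(t)}$. It does not change it at all unless $t\leq\sup I_k$, in which case $\omega_k\geq\omega(t)$. Since $\omega_{k+1}\geq\omega_k+1$, the total change is $O(e^{-f(t)-\epsilon\omega(t)/32})$. With (6.5) and $\omega\leq f$, this proves assumption 2.

*Step 4. Failure of the conclusions.* When $y$ moves by $O(\sigma)=o(\ell)$, each of $\beta$, $\sigma$ and $D$ changes by a factor $1+o(1)$. This follows from the bounds on $h$ and on $\Phi'''$. Hence (6.1) gives
$$p(t_k+v)\sim p(t_k)e^{-\beta v-v^2/(2D\sigma^2)}$$
uniformly in $|v|\leq2\sigma$.

For $|v|\leq3\sigma/2$ and fixed $L$, the integral of $p_1$ beyond $t_k+v+L/\beta$ is ultimately at most $Ce^{-L/2}e^{-g(t_k+v)}$. Integrating up to that point and then letting $L$ grow, we obtain, uniformly in $|v|\leq3\sigma/2$,
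$$F_R(t_k+v)=\frac{p(t_k)}\beta e^{-\beta v}\Bigl(e^{-v^2/(2D\sigma^2)}+\tfrac14e^{-8v^2/\sigma^2}\operatorname{Re}\frac{e^{i\pi\beta v}}{1-i\pi}+o(1)\Bigr).$$
Consequently, for any $v_k$ with $|v_k|\leq\sigma_k$, there are $\alpha\in(0,1)$, a real $\vartheta$, and a subsequence along which
$$\frac{F_R(t_k+v_k+\lambda/\beta_k)}{F_R(t_k+v_k)}\to e^{-\lambda}\,\frac{1+\alpha\cos(\pi\lambda+\vartheta)}{1+\alpha\cos\vartheta} \tag{6.9}$$
locally uniformly in $\lambda$.

If $\overline H$ belonged to $\Gamma(\psi_1)$ for some $\psi_1$, this limit would be $e^{-\mu\lambda}$ for all $\lambda>0$, with some $\mu\in[0,\infty]$. Taking $\lambda=2$ gives $\mu=1$, and the cosine would then be constant. So $R$ is not in the Gumbel domain.

Finally, suppose that (ii) of Theorem 2.1 holds. Identity (5.12) uses only independence. It shows that, for fixed $\lambda$, the function $\Lambda(B-b+\lambda'/\beta)$ tends to $1$ in $L^1(\pi_\beta)$. Under $\pi_\beta$, the variance of $B$ is $(1-D)\sigma^2\leq\sigma^2/2$, so $|B-b|\leq\sigma$ with probability at least $1/2$. We can therefore choose $|v_k|\leq\sigma_k$ such that $\Lambda(v_k+\lambda'/\beta)\to1$ for $\lambda=0,1/2,1$. By (6.9),
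$$\cos\vartheta=\cos(\vartheta+\pi/2)=\cos(\vartheta+\pi),$$
which is impossible. ∎

## References

A.A. Balkema, C. Klüppelberg, S.I. Resnick (1993). Densities with Gaussian tails, *Proc. London Math. Soc.*, 66, 568–588.

Ph. Barbe, M.I. Seifert (2013). A conditional limit theorem for a bivariate representation of a univariate random variable and conditional extreme values, arXiv:1311.0540.

S.M. Berman (1983). Sojourns and extremes of Fourier sums and series with random coefficients, *Stochastic Process. Appl.*, 15, 213–238.

J. Bertoin, M. Yor (2001). On subordinators, self-similar Markov processes and some factorizations of the exponential variable, *Electron. Commun. Probab.*, 6, 95–106.

N.H. Bingham, C.M. Goldie, J.L. Teugels (1989). *Regular Variation*, Cambridge University Press.

K. Dębicki, J. Farkas, E. Hashorva (2013). Random scaling of Gumbel risks, arXiv:1312.7132.

P. Diaconis, D.A. Freedman (1988). Conditional limit theorems for exponential families and finite versions of de Finetti's theorem, *J. Theoret. Probab.*, 1, 381–410.

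A.-L. Fougères, Ph. Soulier (2010). Limit conditional distributions for bivariate vectors with polar representation, *Stoch. Models*, 26, 54–77.

E. Hashorva (2012). Exact tail asymptotics in bivariate scale mixture models, *Extremes*, 15, 109–128.

E. Hashorva, A.G. Pakes (2010). Tail asymptotics under beta random scaling, *J. Math. Anal. Appl.*, 372, 496–514; arXiv:0812.0881.

J.E. Heffernan, S.I. Resnick (2007). Limit laws for random vectors with an extreme component, *Ann. Appl. Probab.*, 17, 537–571.

L. Hörmander (1983). *The Analysis of Linear Partial Differential Operators II*, Springer.

M. Jacobsen, T. Mikosch, J. Rosiński, G. Samorodnitsky (2009). Inverse problems for regular variation of linear filters, a cancellation property for σ-finite measures and identification of stable laws, *Ann. Appl. Probab.*, 19, 210–242.

J. Korevaar (2004). *Tauberian Theory*, Springer.

Yu.V. Linnik, I.V. Ostrovskii (1977). *Decomposition of Random Variables and Vectors*, American Mathematical Society.

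P. Patie, M. Savov (2021). Spectral expansions of non-self-adjoint generalized Laguerre semigroups, *Mem. Amer. Math. Soc.*, 272.
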